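\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{geometry}
\title{Path-Sampled Prices: Truthful Bandit Auctions Without Rebates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Kleinberg and Slivkins obtained a truthful pay-per-click auction with square-root regret by occasionally paying large rebates to the advertisers. They asked what welfare loss is achievable when rebates are forbidden. We prove that, with $k$ advertisers and $T$ rounds, the minimax regret is still $\sqrt{kT}$ up to logarithmic factors, for both stochastic and adversarial clicks. The previous bound without rebates was $\tilde O(k^{1/3}T^{2/3})$. Our mechanisms are exactly truthful in expectation for every click sequence, and every click is priced between zero and the bid. We also show that forbidding rebates has a cost on easy instances. For fixed $k\ge3$, worst-case regret $R$ forces regret $\tilde\Omega(T/R)$ on an instance with constant gap, and this tradeoff is tight.
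\end{abstract}

\section{Introduction}

A platform that sells advertising by the click has two things to find out. It must learn by experiment how often each ad is clicked, and it must persuade each advertiser to reveal what a click is worth. Multi-armed bandit (MAB) mechanisms \cite{BSS,DK} are the basic model of this task. Their central difficulty is informational. The truthful payment depends on the clicks that an advertiser would have received at lower bids \cite{Myerson,AT}, and these depend on ads that were never shown.

Deterministic mechanisms avoid the difficulty by separating exploration from exploitation. Their regret is $\tilde O(k^{1/3}T^{2/3})$, and under natural assumptions the exponent $2/3$ cannot be improved \cite{BSS,DK}. Babaioff, Kleinberg and Slivkins \cite{BKS} used randomization to reach regret $\tilde O(\sqrt{kT})$ for stochastic clicks, together with logarithmic regret on instances with a constant gap. Their mechanism lowers each bid with a small probability $\lambda$. When it does so, it may \emph{pay} the advertiser $1/\lambda-1$ times the declared value of her clicks. The square-root guarantee needs $\lambda=\tilde O(T^{-1/2})$, so these rebates are very large.

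Wilkens and Sivan \cite{WS} showed that such rebates are unavoidable for reductions that must work for every monotone allocation rule. Their result does not cover mechanisms designed for the bandit problem itself. Accordingly, \cite[Section 9]{BKS} asks about MAB mechanisms: ``what welfare loss can be achieved if no rebates (i.e., no positive transfers) are allowed?'' We know of no published bound below $T^{2/3}$. For adversarial clicks, the best published bound that we know is of that order even with rebates \cite{BSS,Slivkins}.

In this paper, we answer the question using \textit{path-sampled prices}. Our starting point is the path-sampled integrated gradients method of Kamalov et al.\ \cite{PSIG}. They draw a baseline on the segment leading to the input and show that the resulting average is a deterministic integral, weighted by the distribution function of the baseline. A truthful payment is an average of exactly this kind. Since only the distribution function matters, we may couple the baseline with the amount of exploration as we please. Most baselines are far from the advertiser's critical bid, and coarse data suffice to price them. We reserve the few baselines near the critical bid for the rare runs that explore deeply.

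We prove three results. First, a simple and efficient mechanism without rebates has regret $O(\sqrt{kT}\log T)$ for stochastic clicks, which is the setting of \cite{BKS} (Theorem~\ref{thm:stoch}). Second, for $k\ge3$ no such mechanism can combine square-root regret with logarithmic regret on easy instances, and we determine the tradeoff (Theorem~\ref{thm:lower}). Third, regret $\tilde O(\sqrt{kT})$ without rebates is achievable for adversarial clicks (Theorem~\ref{thm:adv}). We do not claim that this last mechanism is computationally efficient.

Several ingredients come from earlier work. Estimating a payment from one uniformly sampled lower bid is due to Archer et al.\ \cite{APTT}. Comparing a uniform variable with nested bounds is standard for Bernoulli factories, where smoothness is also known to be tied to sample size \cite{NP}. Our stochastic allocation adapts the designated rounds and nested intervals of the rule NewCB in \cite{BKS}. The adversarial allocation uses exponential weights \cite{ACFS} and McShane's formula \cite{McShane}, which serves as a local Lipschitz filter in the spirit of \cite{JR}.

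\section{Background}

There are $k\ge2$ advertisers and $T\ge\max(k,3)$ rounds. We write $\Lambda=\ln T$, and $C$ denotes an absolute constant that may change from line to line. Advertiser $i$ has a private value per click in $[0,1]$ and submits a bid $b_i\in[0,1]$ before the first round. A \textit{click realization} is a table $\rho_j(t)\in\{0,1\}$ fixed in advance. In round $t$ the mechanism shows one ad $j$ and observes only $\rho_j(t)$. An advertiser's utility is the value of her clicks minus her payment.

\begin{definition}\cite{BKS}
A randomized mechanism is \textit{truthful} if, for every $\rho$ and all bids of the others, each advertiser maximizes her expected utility by bidding her value. The expectation is over the mechanism's own randomness only.
\end{definition}

\begin{definition}
A mechanism is \textit{rebate-free} if in every run the payment of each advertiser $i$ lies between $0$ and $b_i$ times her number of clicks.
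\end{definition}

\begin{remark}
Our truthfulness is called ex-post truthfulness in \cite{BKS}. The upper bound on payments is individual rationality in every run, which the mechanisms of \cite{BKS} satisfy. We keep it and add the lower bound.
\end{remark}

The \textit{adversarial regret} is $\max_jb_j\sum_t\rho_j(t)$ minus the expected total bid value of the clicks obtained. In a \textit{stochastic instance} the $\rho_j(t)$ are independent with means $\mu_j$, and the benchmark is $T\max_jb_j\mu_j$. Its \textit{gap} is the difference between the two largest numbers $b_j\mu_j$. In both models every algorithm has worst-case regret $\Omega(\sqrt{kT})$ \cite{ACFS}.

Suppose that a bid $u$ brings $f(u)$ expected clicks and expected payment $P(u)$, with $P(0)=0$. By \cite{Myerson,AT}, truthful bidding is optimal for every value if and only if $f$ is nondecreasing and
\begin{equation}\label{eq:myerson}
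P(b)=bf(b)-\int_0^bf(u)\,du=b\,\E_{\alpha\sim\mathrm{Unif}(0,1)}\big[f(b)-f(\alpha b)\big].
\end{equation}

\begin{remark}
For smooth $f$, the last expectation is the path-sampled integrated gradient of $f$ with initial baseline $0$. By \cite{PSIG} it equals $b\int_0^1G(\alpha)f'(\alpha b)\,d\alpha$, where $G(\alpha)=\alpha$ is the distribution function of the sample.
\end{remark}

\section{Path-Sampled Prices}

We want to charge an expected price $\tau\in[0,b]$ that we usually cannot compute. Let
\[
[0,b]=I_{-1}\supseteq I_0\supseteq\dots\supseteq I_m=\{\tau\}
\]
be fixed closed intervals. We observe only $I_0,\dots,I_D$, where the \textit{depth} $D\in\{0,\dots,m\}$ is random with a known law. Put $a_l=b\,\PP(D>l)$ and assume that
\begin{equation}\label{eq:depth}
|I_l|\le a_l\qquad(0\le l<m).
\end{equation}

\begin{definition}
Given $D$, draw $V$ uniformly from $[a_D,a_{D-1})$. Let $l$ be the first index with $|I_l|\le V$, and draw a baseline $\beta$ uniformly from $I_{l-1}\setminus I_l$. The \textit{path-sampled price} is $b$ if $\beta$ lies to the left of $I_l$, and $0$ otherwise. If $b=0$, the price is $0$.
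\end{definition}

\begin{theorem}\label{thm:price}
The path-sampled price uses only the observed intervals, lies in $\{0,b\}$, and has mean $\tau$.
\end{theorem}

\begin{proof}
Since $|I_D|\le a_D\le V$, we have $l\le D$. Since $\PP(D=d)=(a_{d-1}-a_d)/b$, the variable $V$ is uniform on $[0,b)$. The index $l$ is therefore chosen with probability $(|I_{l-1}|-|I_l|)/b$, so $\beta$ is uniform on $[0,b]$. Finally, $\beta$ lies to the left of $I_l$ exactly when $\beta<\tau$, which has probability $\tau/b$.
\end{proof}

\begin{remark}
In applications it suffices to find, at each depth $l$, some interval that contains $\tau$ and satisfies \eqref{eq:depth}. Intersecting it with $[0,b]$ and the earlier intervals makes the sequence nested.
\end{remark}

\subsection{An Efficient Mechanism for Stochastic Clicks}

Fix $\varepsilon\in(0,1)$. Divide time into phases $l=1,2,\dots$. Phase $l$ has $k2^l$ rounds, of which $2^l$ are designated in advance to each ad. The last phase may be cut short. Let $\hat\mu_j^l$ be the mean of $\rho_j$ over its designated rounds in phase $l$, whether or not these entries are observed. Put $w_l=(3\Lambda2^{-l})^{1/2}$.

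We define nested intervals $[L_j^l,U_j^l]$ that do not depend on the bids. Start with $[L_j^0,U_j^0]=[\varepsilon,1]$. To obtain the endpoints at level $l$, project the numbers
\[
\Big(\sqrt{\hat\mu_j^l}-w_l\Big)_+^2\qquad\text{and}\qquad\Big(\sqrt{\hat\mu_j^l}+w_l\Big)^2
\]
onto the previous interval. If the resulting interval has length at most $\varepsilon$, collapse it to its left endpoint.

Let $K$ be the least power of two with $K\ge96\Lambda/\varepsilon$. Then
\begin{equation}\label{eq:relative}
L_j^l\ge(1-K2^{-l-1})\,U_j^l.
\end{equation}
This is trivial if $l=0$ or the interval is a point. Otherwise, dropping indices, $\sqrt U-\sqrt L\le2w_l$ gives $\varepsilon<U-L\le4w_l\sqrt U$. Hence $(U-L)/U\le4w_l/\sqrt U\le16w_l^2/\varepsilon\le K2^{-l-1}$.

Ad $j$ is \textit{active} at level $l$ if $b_jU_j^l\ge\max_{j'}b_{j'}L_{j'}^l$. The \textit{leader} is the first ad attaining this maximum.

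\begin{definition}\label{def:stoch}
Draw an integer $\Gamma$ with $\PP(\Gamma>d)=\min(1,K2^{-d})$. In phases $1,\dots,\Gamma$, show the designated ad and charge nothing. In a phase $l+1>\Gamma$, show the designated ad if it is active at level $l$, and show the leader at level $l$ otherwise.
\end{definition}

This rule needs only observed clicks. By nestedness an inactive ad stays inactive and never attains the maximum, while an active ad has been shown in all its earlier designated rounds.

\begin{theorem}\label{thm:stoch}
With path-sampled prices, this rule is truthful and rebate-free. Its regret is
\[
O(\varepsilon T+k\Lambda^2/\varepsilon)
\]
on every stochastic instance, and $O(k\Lambda^2/\varepsilon)$ on those with gap at least $8\varepsilon$.
\end{theorem}

\begin{proof}
\textit{Prices.} Fix $\rho$, an advertiser $i$, the other bids, and a round $t$ of phase $l+1$ designated to $j$. Condition on $\Gamma\le l$. Then $i$ is shown if $b_i>\tau$ and is not shown if $b_i<\tau$, where
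\[
\tau=\frac{\max_{j'\ne i}b_{j'}L_{j'}^l}{U_i^l}\quad\text{if }j=i,\qquad
\tau=\frac{\max\{b_jU_j^l,\ \max_{j'\ne i}b_{j'}L_{j'}^l\}}{L_i^l}\quad\text{if }j\ne i.
\]
Whether $i$ is shown does not depend further on $\Gamma$. Suppose that she is. Then $\tau\le b_i$ and she is active, so her own interval is known.

For $d<l$, define $\tau_d$ by replacing each endpoint in the numerator with the left endpoint of the same ad at level $d$. This number is known if $\Gamma\ge d$. By nestedness and \eqref{eq:relative},
\[
\tau_d\le\tau\le\tau_d+K2^{-d-1}b_i.
\]
If $\Gamma=l$, then $\tau$ itself is known. For $d<l$, the probability $\PP(\Gamma>d\mid\Gamma\le l)$ equals $1$ when $2^d\le K$, and otherwise it is at least $\PP(\Gamma=d+1)=K2^{-d-1}$. Thus \eqref{eq:depth} holds for $D=\Gamma$ under its conditional law. If the ad is clicked, we charge the path-sampled price.

With value $v_i$, the conditional expected utility from this round is $\rho_i(t)(v_i-\tau)$ if $i$ is shown and $0$ otherwise. Bidding $v_i$ maximizes it. On the event $\Gamma>l$ the round does not depend on the bids. Summing over rounds proves truthfulness.

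\textit{Regret.} Phase $l$ is free with probability at most $K2^{1-l}$. The expected number of free rounds is therefore $O(kK\Lambda)=O(k\Lambda^2/\varepsilon)$.

The Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. By the Chernoff bound, with probability at least $1-2T^{-2}$ we have $|(\hat\mu_j^l)^{1/2}-\mu_j^{1/2}|\le w_l$ for all ads and all completed phases. On this event the interval of ad $j$ contains $\max(\mu_j,\varepsilon)$ until it collapses, and afterwards it is a point within $\varepsilon$ of that number. Both endpoints at level $l$ are thus within $4w_l+2\varepsilon$ of $\mu_j$.

A round of phase $l+1>\Gamma$ shows an active ad, so it loses at most $8w_l+4\varepsilon$. These losses sum to $O(\varepsilon T+\sqrt{kT\Lambda})$, which gives the first bound. If the gap is at least $8\varepsilon$, such a round can lose only when $w_l\ge\varepsilon/2$, and it then loses at most $16w_l$. These losses sum to $O(k\Lambda/\varepsilon)$.
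\end{proof}

\begin{corollary}
For stochastic clicks there is a truthful rebate-free mechanism with regret $O(\sqrt{kT}\log T)$.
\end{corollary}

\begin{proof}
Take $\varepsilon=\Lambda\sqrt{k/T}$. If this is at least $1$, show a fixed ad for free.
\end{proof}

\subsection{The Cost on Easy Instances}

The winner's utility has a kink where her two strongest competitors are tied. We show that a bounded payment can reproduce this kink only if those competitors are sampled often, however bad they are.

\begin{theorem}\label{thm:lower}
Let $k\ge3$. Suppose that a truthful rebate-free mechanism has regret at most $R\le T$ on every stochastic instance, and that $R':=R\ln(eT/R)\le T/32$. Then on some stochastic instance with gap at least $5/8$ its regret is at least $T/(60R')$.
\end{theorem}

\begin{proof}
For $|\theta|\le1/8$ let $\mu=(1,\frac14+\theta,\frac14-\theta,0,\dots,0)$, with all bids equal to $1$. The gap is at least $5/8$. Let $\mathrm{Reg}(\theta)$ be the regret, let $Y\in[0,T]$ be the realized utility of advertiser $1$ with value $1$, and put $\mathcal U(\theta)=\E_\theta Y$.

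Let $f_\theta(u)$ be her expected number of clicks when she bids $u$ instead, and put $u_0=\frac14+|\theta|$. The regret bound at this bid gives
\[
|f_\theta(u)-T\mathbf 1\{u>u_0\}|\le\min(T,R/|u-u_0|).
\]
The errors on the two sides of $u_0$ have opposite signs, and each integrates to at most $R'$ in absolute value. By \eqref{eq:myerson}, $\mathcal U(\theta)=\int_0^1f_\theta$, so $|\mathcal U(\theta)-T(\frac34-|\theta|)|\le R'$. For $h=4R'/T\le1/8$ this yields
\begin{equation}\label{eq:kink}
2\,\mathcal U(0)-\mathcal U(h)-\mathcal U(-h)\ge2Th-4R'=Th.
\end{equation}

Let $\ell(\theta)$ be the log-likelihood of the observed clicks. Then $\mathcal U''=\E_\theta[Y(\ell'^2+\ell'')]$. Each display of an ad $j\in\{2,3\}$ contributes $\rho_j(t)/\mu_j^2+(1-\rho_j(t))/(1-\mu_j)^2$ to $-\ell''$. This contribution is nonnegative and has conditional mean $1/(\mu_j(1-\mu_j))\le64/7$. The expected number of such displays is at most $\frac85\mathrm{Reg}(\theta)$. Since $0\le Y\le T$,
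\[
-\mathcal U''(\theta)\le T\,\E_\theta[-\ell'']\le15\,T\,\mathrm{Reg}(\theta).
\]
The left side of \eqref{eq:kink} is thus at most $15Th^2\max_{|\theta|\le h}\mathrm{Reg}(\theta)$. Hence this maximum is at least $1/(15h)$.
\end{proof}

Taking $\varepsilon$ of order $R/T$ in Theorem~\ref{thm:stoch} gives the matching upper bound.

\begin{corollary}
Fix $k\ge3$ and let $C\sqrt{kT}\log T\le R\le T/C$. Among truthful rebate-free mechanisms with stochastic regret at most $R$, the best guarantee on instances with gap at least $1/2$ is $\tilde\Theta(T/R)$.
\end{corollary}

\section{Adversarial Clicks}

\begin{theorem}\label{thm:adv}
There is a truthful rebate-free mechanism whose regret is $O(\sqrt{kT}\log^8T)$ for all bids and every click realization.
\end{theorem}

We may assume that $T$ exceeds a large absolute constant and that $T\ge k\Lambda^{16}$. Otherwise showing a fixed ad for free suffices. Inequalities between different powers of $\Lambda$ will be used without comment.

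Ads can no longer be eliminated, since a poor ad may recover. We instead keep scores at several levels of accuracy, and refine the score of an ad only while it is near the top. This makes every score depend on all the bids, so we filter the refinements to preserve monotonicity.

\subsection{Construction}

Put $H=\sqrt{kT}$ and $\gamma_l=256^{\,l-m}/4$ for $0\le l\le m$, where $m$ is the largest integer for which $\gamma_0\ge\sqrt{k/T}$. Then
\[
1\le m\le\Lambda/10,\qquad\sum_l\gamma_l\le\tfrac13,\qquad\gamma_0T\le256H,\qquad k/\gamma_l\le H.
\]
Define
\[
\sigma_l=\sqrt{kT/\gamma_l}=2H16^{m-l},\quad E_l=\Lambda^2\sigma_l,\quad r_l=\Lambda^4\sigma_l,\quad B_l=100r_l,\quad Q_l=\Lambda^7\sigma_l,\quad\kappa=\frac1{4\Lambda}.
\]
Each round has an independent seed $\omega_t$. It equals the \textit{probe} $(j,l)$ with probability $\gamma_l/k$, for each ad $j$ and level $l$, and it is blank otherwise. Whether or not the clicks are observed, define
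\[
\hat\rho_j^l(t)=\frac k{\gamma_l}\mathbf 1\{\omega_t=(j,l)\}\rho_j(t),\qquad
\xi_j^l=\hat\rho_j^l-\hat\rho_j^{l-1},\qquad
y_j(t)=\Lambda^5H+\sum_{s<t}\hat\rho_j^0(s).
\]
The norms $|v|_t=\sum_jy_j(t)|v_j|$ are nondecreasing in $t$.

For $x\in\mathbb R^k$ let $\Delta_j(x)=\max_{j'}x_{j'}-x_j$, and define the weights
\[
A_j^l(x)=\Big(1+e^{-\Lambda^2}\sum_{j'}e^{(x_{j'}-x_j)/B_l}\Big)^{-1},\qquad
\hat A_j^l=A_j^l\,\mathbf 1\{A_j^l\ge e^{-\Lambda^2}\}.
\]
The function $A_j^l$ is $1$-Lipschitz for the sup norm. It is holomorphic and bounded by $1$ where $\|\operatorname{Im}x\|_\infty<B_l/2$, because the sum has positive real part there. Moreover,
\begin{equation}\label{eq:weights}
\hat A_j^l(x)\ne0\ \Longrightarrow\ \Delta_j(x)\le2\Lambda^2B_l,\qquad
\Delta_j(x)\le2B_l\ \Longrightarrow\ \hat A_j^l(x)\ge1-1/T.
\end{equation}

\begin{definition}
For $b\in[0,1]^k$, the \textit{scores} are $x_j^0(t;b)=b_jy_j(t)$ and $x^l=x^{l-1}+c^l$ for $1\le l\le m$, where
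\begin{align*}
S_j^l(t;b)&=b_j\sum_{s<t}\hat A_j^l\big(x^{l-1}(s;b)\big)\,\xi_j^l(s),\\
c_j^l(t;b)&=\inf_{b'\in[0,1]^k}\Big\{\big[S_j^l(t;b')\big]_{E_l}+\kappa|b-b'|_t\Big\},
\end{align*}
and $[\,\cdot\,]_E$ denotes projection onto $[-E,E]$.
\end{definition}

We have $|c_j^l|\le E_l$, and $c_j^l(t;\cdot)$ is $\kappa$-Lipschitz for $|\cdot|_t$. The infimum may be restricted to $|b-b'|_t\le2E_l/\kappa=8\Lambda^3\sigma_l$. Since $m\kappa\le1/4$, the following hold for every realization of the seeds:
\begin{gather}
\|x^m(t;b)-x^l(t;b)\|_\infty\le2E_{l+1}\quad(l<m),\qquad
\|x^l(t;b)-x^l(t;b')\|_\infty\le\tfrac54|b-b'|_t,\label{eq:lip}\\
\text{raising $b_i$ by $\delta$ raises $x_i^m(t;b)-x_j^m(t;b)$ by at least $\delta y_i(t)/2$ for all $j\ne i$.}\label{eq:slope}
\end{gather}

Let $\Phi(x)=H\ln\sum_je^{x_j/H}$ and $\pi=\nabla\Phi$. Put $g_j(x)=\Phi(x)-x_j=H\ln(1/\pi_j(x))$, so that $\Delta_j\le g_j\le\Delta_j+H\Lambda$.

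\begin{definition}
Draw $\alpha$ uniformly from $(0,1)$ once, independently of the seeds. In round $t$ let $x=x^m(t;b)$. If $\omega_t=(j,l)$, and either $l=0$ or $\alpha g_j(x)\le Q_l$, execute the probe by showing $j$. In all other cases show an ad drawn from $\pi(x)$.
\end{definition}

Exploration is thus governed by a point sampled on the segment from $0$ to $g(x)$. The scores do not depend on $\alpha$, so averaging over $\alpha$ replaces each cutoff by a value of its distribution function. Given the earlier seeds, ad $i$ is shown with probability
\[
p_i(x)=\frac{\gamma_0+q(g_i)}k+\pi_i\Big(1-\gamma_0-\frac1k\sum_jq(g_j)\Big),\qquad
q(g)=\sum_{l=1}^m\gamma_l\min(1,Q_l/g).
\]
Since $\sum_l\gamma_lQ_l\le Q_m/3$, we have, away from the finitely many kinks,
\begin{equation}\label{eq:q}
0\le q(g)\le\min(1,Q_m/g),\qquad0\le-q'(g)\le Q_m/\max(g,Q_m)^2.
\end{equation}

\subsection{Information and Incentives}

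A small value of $\alpha$ reveals the scores at distant bids. The case $b'=b$, $l=m$ of the next statement shows that the allocation rule can be run.

\begin{proposition}\label{prop:info}
In a run with bids $b$, the seeds and observations before round $t$ determine $x^0(t;b')$ for all $b'$, and they determine $x^l(t;b')$ whenever $|b'-b|_t\le Q_l/(8\alpha)$.
\end{proposition}

\begin{proof}
Probes of level $0$ are always executed, which gives the first claim. We continue by induction on $l$. Besides $x^{l-1}(t;b')$, we need $S^l(t;b'')$ only for
\[
|b''-b|_t\le Q_l/(8\alpha)+8\Lambda^3\sigma_l\le Q_l/(4\alpha).
\]
For such $b''$ and $s<t$, the score $x^{l-1}(s;b'')$ is known by induction. If its weight $\hat A_j^l$ is nonzero, then \eqref{eq:weights} and \eqref{eq:lip} give
\[
g_j(x^m(s;b))\le2\Lambda^2B_l+4E_l+H\Lambda+\frac{5Q_l}{8\alpha}\le\frac{Q_l}\alpha.
\]
A probe $(j,l)$ or $(j,l-1)$ in round $s$ was therefore executed, and $\xi_j^l(s)$ is known.
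\end{proof}

\begin{proposition}\label{prop:truth}
With path-sampled prices, the allocation rule is truthful and rebate-free.
\end{proposition}

\begin{proof}
The function $p_i$ is unchanged when a constant is added to all coordinates. For $j\ne i$ we have $\partial_j\pi_i=-\pi_i\pi_j/H$, $\partial_jg_i=\pi_j$, and $\partial_jg_{j'}\le\pi_j$ for all $j'$. By \eqref{eq:q},
\[
\partial_jp_i\le\pi_i\pi_j\Big(-\frac1{2H}+\frac1{Q_m}\Big)\le0.
\]
Hence $p_i$ is a nondecreasing function of the differences $x_i-x_j$.

Fix $\rho$, $t$, $i$ and the other bids $b_{-i}$. Condition on $\omega_1,\dots,\omega_{t-1}$, but not on $\alpha$. Put $f_l(u)=p_i(x^l(t;u,b_{-i}))$ and $f=f_m$. By \eqref{eq:slope}, $f$ is nondecreasing, and it is positive. By \eqref{eq:myerson}, it suffices that the price of a click in round $t$, conditional on $i$ being shown, have mean
\[
\tau=b_i-\frac1{f(b_i)}\int_0^{b_i}f(u)\,du\in[0,b_i].
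\]
Truthful bidding then maximizes the expected utility from each round.

Assume $b_i>0$ and put $M=b_iy_i(t)$. Let $D$ be the largest $l\in\{1,\dots,m\}$ with $\alpha\le Q_l/(8M)$, and let $D=0$ if there is none. By Proposition~\ref{prop:info}, we know $f(b_i)$, and we know $f_l$ on $[0,b_i]$ for every $l\le D$. In particular, depth $m$ determines $\tau$.

For $l<m$ put $\delta=8E_{l+1}/y_i(t)$. By \eqref{eq:lip} and \eqref{eq:slope}, $f(u-\delta)\le f_l(u)\le f(u+\delta)$, each inequality holding when its arguments lie in $[0,1]$. If $2\delta<b_i$, integration gives
\[
\int_0^{b_i}f-2\delta f(b_i)\le\int_0^{b_i-\delta}f_l\le\int_0^{b_i}f.
\]
So depth $l$ determines an interval containing $\tau$ of length at most
\begin{equation}\label{eq:length}
\min(b_i,2\delta)=b_i\min(1,16E_{l+1}/M).
\end{equation}

It remains to bound the law of $D$ given that $i$ is shown. This law can be computed from $x^m(t;b)$ and $M$. Let $\varphi(\alpha)$ be $\pi_i$ plus the probability, given $\alpha$, that round $t$ executes a probe of $i$. The function $\varphi$ is nonincreasing, and given $\alpha$ the ad is shown with probability between $\varphi(\alpha)/2$ and $\varphi(\alpha)$. Therefore $\PP(\alpha\le z\mid i\text{ shown})\ge z/2$ for $z\le1$. Consequently $\PP(D>l\mid i\text{ shown})$ either equals $1$ or is at least $Q_{l+1}/(16M)\ge16E_{l+1}/M$. Together with \eqref{eq:length}, this verifies \eqref{eq:depth}, and Theorem~\ref{thm:price} supplies the price.
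\end{proof}

\subsection{Stability and Regret}

We next show that the filter almost never changes the scores appreciably. A union bound over a grid of bid vectors would lose a factor $\sqrt k$. We avoid this loss by using analyticity on an $\ell^1$ ball.

\begin{proposition}\label{prop:ball}
Let $\xi(s)$ be centered real functions of $\omega_s$ with $|\xi(s)|\le H$, and put $v=H+(\sum_{s<t}\E\xi(s)^2)^{1/2}$. Let $F_s$ be determined by $\omega_1,\dots,\omega_{s-1}$, holomorphic on the open unit ball of $(\mathbb C^k,\|\cdot\|_1)$, and bounded by $1$. With probability at least $1-8T^{-10}$,
\[
\sup_{\|z\|_1\le1/8}\Big|\sum_{s<t}F_s(z)\xi(s)\Big|\le C\Lambda v.
\]
\end{proposition}

\begin{proof}
For predictable complex coefficients $|a_s|\le1$ and $\lambda\ge1$, Freedman's inequality \cite{Freedman} gives $\PP(|\sum_sa_s\xi(s)|>C\lambda v)\le4e^{-\lambda}$. Expand
\[
F_s(z)=\sum_{n\ge0}\ \sum_{j_1,\dots,j_n}a_s(j_1,\dots,j_n)z_{j_1}\cdots z_{j_n}
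\]
with symmetric coefficients. Each homogeneous part is bounded by $1$ on the ball, so polarization gives $|a_s(j_1,\dots,j_n)|\le n^n/n!\le e^n$. Apply the inequality to each of the $k^n$ coefficient sequences of degree $n$, with $\lambda=10(n+1)\Lambda$. The total failure probability is at most $\sum_n4k^nT^{-10(n+1)}\le8T^{-10}$. Outside this event the supremum is at most $C\Lambda v\sum_n(n+1)(e/8)^n$.
\end{proof}

Fix $\rho$ and the bids $b$. Write $x(t)=x^m(t;b)$ and $\tilde x(t)=x^0(t;b)+\sum_{l=1}^mS^l(t;b)$.

\begin{proposition}\label{prop:stable}
With probability at least $1-T^{-5}$, we have $\|x(t)-\tilde x(t)\|_\infty\le1$ for all $t\le T$.
\end{proposition}

\begin{proof}
We compare both vectors with scores that are neither truncated nor filtered. For $z\in\mathbb R^k$ put $X_j^0(t;z)=z_jy_j(t)$ and
\[
X_j^l(t;z)=X_j^{l-1}(t;z)+z_jN_j^l(t;z),\qquad N_j^l(t;z)=\sum_{s<t}A_j^l\big(X^{l-1}(s;z)\big)\xi_j^l(s).
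\]
Let $Y_j(t)=\E y_j(t)\ge\Lambda^5H$ and $\|v\|_t=\sum_jY_j(t)|v_j|$. The balls $\mathcal B_t(r)=\{z\in\mathbb C^k:\|z-b\|_t<r\}$ are deterministic and shrink as $t$ grows.

\textit{Step 1: the good event.} We have $|\xi_j^l|\le H$ and $\sum_{s<t}\E\xi_j^l(s)^2\le\min(512\sigma_l^2,2HY_j(t))$. Also $\sqrt{HY_j(t)}\le\Lambda^{-5/2}Y_j(t)$. Given $j$ and $l$, let $F_s$ be the holomorphic extension of $A_j^l(X^{l-1}(s;\cdot))$ to $\mathcal B_s(8r_l)$ if it exists and is bounded by $1$. Let $F_s=0$ otherwise. Apply Proposition~\ref{prop:ball}, after rescaling, for every $j,l,t$. Apply it also to $\hat\rho_j^0-\rho_j$ with the constant function $1$. With probability at least $1-T^{-5}$ we get, for all $j,l,t$,
\begin{equation}\label{eq:good}
\tfrac12Y_j(t)\le y_j(t)\le2Y_j(t),\qquad
\sup_{\mathcal B_t(r_l)}\Big|\sum_{s<t}F_s\,\xi_j^l(s)\Big|\le C\min\big(\Lambda\sigma_l,\Lambda^{-3/2}Y_j(t)\big).
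\end{equation}
We work on this event.

\textit{Step 2: the unfiltered corrections are Lipschitz.} We claim that, for all $j,l,t$, the function $N_j^l(t;\cdot)$ extends to $\mathcal B_t(r_l)$ as the sum in \eqref{eq:good}, and that $z_jN_j^l$ is $(\kappa/2)$-Lipschitz for $\|\cdot\|_t$ on $\mathcal B_t(r_l/2)$.

Assume this for all levels below $l$. Since $8r_l=r_{l-1}/2$, the map $X^{l-1}(s;\cdot)$ is holomorphic on $\mathcal B_s(8r_l)$, with $3$-Lipschitz coordinates. It is real at $b$, so its imaginary part is at most $24r_l<B_l/2$. Hence no $F_s$ is replaced by $0$, which proves the first assertion. On $\mathcal B_t(r_l)$ we have $|z_j|\le1+r_l/Y_j(t)$, so
\[
|z_jN_j^l(t;z)|\le C\Lambda\sigma_l+C\Lambda^{-3/2}r_l\le C\Lambda^{-3/2}r_l.
\]
Cauchy's estimate gives the Lipschitz constant $C\Lambda^{-3/2}\le\kappa/2$ on the ball of half the radius. This proves the claim.

In particular, on $\mathcal B_t(r_l/2)\cap[0,1]^k$ the function $z_jN_j^l$ is $\kappa$-Lipschitz for $|\cdot|_t$, and its absolute value is at most $C\Lambda\sigma_l\le E_l$.

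\textit{Step 3: comparison.} Let $e_l$ be the supremum of $\|x^l(t;z)-X^l(t;z)\|_\infty$ over $t\le T$ and $z\in\mathcal B_t(r_l/4)\cap[0,1]^k$. Then $e_0=0$. Since $r_l/2\le r_{l-1}/4$, on $\mathcal B_t(r_l/2)\cap[0,1]^k$ we have
\[
|S_j^l(t;z)-z_jN_j^l(t;z)|\le e_l':=T^2\big(e_{l-1}+e^{-\Lambda^2}\big).
\]
Projection onto $[-E_l,E_l]$ preserves this bound. For $z\in\mathcal B_t(r_l/4)\cap[0,1]^k$, the restricted infimum defining $c_j^l(t;z)$ involves only points of $\mathcal B_t(r_l/2)$, because $16\Lambda^3\sigma_l\le r_l/4$. That infimum leaves a $\kappa$-Lipschitz function unchanged. Therefore $|c_j^l(t;z)-z_jN_j^l(t;z)|\le e_l'$, and $e_l\le e_{l-1}+e_l'$.

It follows that $e_l'\le(1+T^2)^me^{-\Lambda^2}\le e^{-\Lambda^2/2}$. At $z=b$ we obtain $\|x(t)-\tilde x(t)\|_\infty\le2\sum_le_l'\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
By Proposition~\ref{prop:truth}, only the regret bound remains. Use the potential
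\[
\Psi(x)=\Phi(x)-\frac1k\sum_j\int_0^{g_j(x)}q(g)\,dg,\qquad\text{for which}\quad p_j=\partial_j\Psi+\gamma_0\Big(\frac1k-\pi_j\Big).
\]
By \eqref{eq:q}, $\|\nabla\Psi(x)-\nabla\Psi(x')\|_1\le C\|x-x'\|_\infty/H$, and
\begin{equation}\label{eq:hessian}
\partial_j^2\Psi\le\frac{\pi_j}H+\frac{\pi_j^2}{Q_m}+\frac{|q'(g_j)|}k\le C\Big(\frac{\pi_j}H+\frac{Q_m}{k(Q_m+g_j)^2}\Big).
\end{equation}
The last expression changes by at most a constant factor when $x$ moves by at most $2H$ in the sup norm.

Let $\eta=\tilde x(t+1)-\tilde x(t)$. Write $a_j^l=\hat A_j^l(x^{l-1}(t;b))$, with $a_j^0=1$ and $a_j^{m+1}=0$. Summation by parts gives
\[
\eta_j=b_j\sum_{l=0}^m(a_j^l-a_j^{l+1})\hat\rho_j^l(t).
\]
Thus $\eta$ has at most one nonzero coordinate, of size at most $H$. Let $\E_t$ denote expectation given the earlier seeds. Then $\E_t\eta_j=b_j\rho_j(t)$.

Evaluate $g_j$ and $\pi_j$ at $x(t)$. If $l<m$ and $g_j\le B_{l+1}$, then $|a_j^l-a_j^{l+1}|\le1/T$ by \eqref{eq:weights} and \eqref{eq:lip}. The remaining levels $l<m$ have $\sigma_l\le g_j$. Since $\E\hat\rho_j^l(t)^2\le\sigma_l^2/T$ and the $\sigma_l$ are geometric,
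\[
\E_t\eta_j^2\le C(k+g_j^2/T).
\]
Also $\sum_j\pi_jg_j^2=H^2\sum_j\pi_j\ln^2(1/\pi_j)\le CH^2\Lambda^2$. If $\|x(t)-\tilde x(t)\|_\infty\le1$, then by \eqref{eq:hessian} the second-order Taylor remainder of $\Psi$ at $\tilde x(t)$ has conditional mean at most
\[
C\sum_j\Big(k+\frac{g_j^2}T\Big)\Big(\frac{\pi_j}H+\frac{Q_m}{k(Q_m+g_j)^2}\Big)
\le C\Big(\frac kH+\frac{H\Lambda^2}T+\frac k{Q_m}+\frac{Q_m}T\Big)\le\frac{CQ_m}T.
\]
Since $\gamma_0+C/H\le CQ_m/T$, in this case
\[
\E_t\Psi(\tilde x(t+1))-\Psi(\tilde x(t))\le\sum_jp_j(x(t))\,b_j\rho_j(t)+CQ_m/T.
\]
In the other case, which has probability at most $T^{-5}$, the left side is at most $H$, because $\nabla\Psi$ is a probability vector. Summing over $t$ shows that the expected welfare is at least
\[
\E\Psi(\tilde x(T+1))-\Psi(\tilde x(1))-CQ_m.
\]

Now $\Psi(\tilde x(1))\le\Lambda^5H+H\Lambda$. All the gaps $g_j(\tilde x(T+1))$ are at most $CTH$, so \eqref{eq:q} gives $\Psi(\tilde x(T+1))\ge\tilde x_j(T+1)-C\Lambda Q_m$ for each $j$. Finally, $\E\tilde x_j(T+1)\ge b_j\sum_t\rho_j(t)$. The regret is therefore at most $C\Lambda Q_m\le C\Lambda^8\sqrt{kT}$.
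\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the welfare loss of truthful bandit auctions that never pay a rebate and never charge more than the bid. The main device was to sample a baseline below the bid and couple it with the depth of exploration, so that an exactly truthful price can be charged from incomplete data. The minimax regret is $\tilde\Theta(\sqrt{kT})$ for stochastic and for adversarial clicks, as it is without incentives. The restriction does matter on instances with a constant gap, where for fixed $k\ge3$ the best regret compatible with a worst-case guarantee $R$ is $\tilde\Theta(T/R)$. We have not settled the corresponding tradeoff for two advertisers, the exact logarithmic factors, or whether the adversarial bound can be attained in polynomial time.

\end{document}
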